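\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf A Short Proof of the High-Gain Error Estimate\\ for the Extended Dynamics Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended dynamics observer (EDO) of Feng and Guo estimates the state and the input disturbance of an observable single-input single-output linear system without zeros. Their main theorem concerns bounded disturbances with bounded derivative. It bounds the steady-state error by a constant times the size of the unmodelled part of the disturbance, divided by the observer gain. We give a short, self-contained proof. In suitable coordinates the error obeys one fixed Hurwitz system, in which the gain only sets the time scale and the coefficients of the disturbance model do not appear. The theorem then follows by variation of constants, with no resolvent estimate, Laplace inversion or diagonalization. The steady-state error is taken as an upper limit, and the constants are uniform over gains bounded away from zero. An example shows that the theorem is false without either convention. The estimate for the EDO based output feedback is obtained as a corollary, under the same conventions.

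\vspace{0.3cm}
\noindent{\bf Keywords:} Extended dynamics observer, high-gain, input disturbance, regulator equations, scaling.
\end{abstract}

\section{Introduction}

How a disturbance can be rejected depends on what is known about it. If it is generated by a known linear system, the internal model principle \cite{FW} removes it asymptotically. If only a bound on its derivative is known, it can be estimated approximately by the extended state observer (ESO) of active disturbance rejection control \cite{Gao,Han}, or by an extended high-gain observer \cite{FK}. The error is then made small by raising the gain \cite{GZ}.

Several designs combine the two ideas. An internal model is placed inside a disturbance observer in \cite{Joo}, and alongside an ESO in \cite{PW}. The extended dynamics observer (EDO) of Feng and Guo \cite{FG} is a single linear observer that contains both a disturbance model and a high gain. The same approach has since been applied to differentiators \cite{FQ}.

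The EDO is designed for the system
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+B[d(t)+u(t)],\qquad y(t)=Cx(t),
\end{equation}
with state $x(t)\in\R^n$ and scalar control $u$, measurement $y$ and disturbance $d$. The system is observable and has no zeros, and $d$ and $\dot d$ are bounded. The main result on the EDO is \cite[Theorem 5.1]{FG}. It says that, for a high gain $\omega$, the steady-state errors of the state and of the disturbance are at most a constant times $\|e\|/\omega$, where $e$ is the part of $d$ that the model does not generate.

The only earlier proof that we know is the one in \cite{FG}, whose arXiv numbering we follow. It works in the frequency domain. Six estimates for resolvents and observer parameters are derived in Lemma 5.2 there, two of them only for a diagonalizable disturbance model. They are combined into bounds on two transfer functions, and each bound is taken back to the time domain by passing to the limit in an inverse Laplace transform.

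In this paper these steps are replaced by a change of variables, which turns the error system into
\[
\dot z(t)=\omega\A z(t)+\B\dot e(t).
\]
Here $\A$ is Hurwitz, and $\A$ and $\B$ depend neither on $\omega$ nor on the coefficients of the disturbance model. Hence $z$ is eventually of order $\|\dot e\|_\infty/\omega$. The estimation errors are linear functions of $z$ whose coefficients are polynomials in $1/\omega$, so both estimates follow together.

We keep all the hypotheses of \cite[Theorem 5.1]{FG} on the plant, the model and the disturbance, and add none. Two points in its statement have to be corrected. The limits as $t\to\infty$ must be upper limits. Also, constants ``independent of the gain'' must mean uniform on $[\omega_*,\infty)$, where $\omega_*>0$ is arbitrary. We show by an example that both corrections are necessary.

Several ingredients are borrowed. The representation of the disturbance in Lemma \ref{rep} and the triangularizing variable $\tilde x+S\tilde v$ come from \cite{FG}, and are derived again here. Diagonal scaling by powers of the gain is the classical tool for high-gain observers \cite{EK,GHO} and for the ESO \cite{GZ}. Solving a Sylvester equation in companion form row by row is also familiar; see for instance \cite[(13)]{PW}. Our contribution is the observation that triangularization and scaling together leave a fixed error system, so that the frequency-domain analysis is not needed.

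Section \ref{design} recalls the observer. Section \ref{scaling} introduces the scaling, and Section \ref{main} proves the theorem. The example is given in Section \ref{small} and the output feedback is treated in Section \ref{feedback}; neither is used in the proof. Section \ref{concl} concludes.

In what follows, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the norm of $L^\infty[0,\infty)$. We write $\sigma(G)$ for the spectrum of $G$ and $\mathbb C_+$ for the closed right half-plane. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere. The gain $\omega$ is called $\omega_o$ in \cite{FG}.

\section{Disturbance dynamics and observer design}\label{design}

This section contains the setting of \cite[Sections 2 and 5]{FG}.

\begin{assumption}\label{ass}
Let $n\ge1$ and $m\ge0$. The plant matrices and the disturbance model are
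\[
A=\begin{bmatrix}0&\cdots&0&a_1\\1&\cdots&0&a_2\\ \vdots&\ddots&\vdots&\vdots\\0&\cdots&1&a_n\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\\ \vdots\\0\end{bmatrix},\quad
C=[0\ \cdots\ 0\ 1],\quad
G=\begin{bmatrix}0&1&\cdots&0\\ \vdots&\vdots&\ddots&\vdots\\0&0&\cdots&1\\0&g_1&\cdots&g_m\end{bmatrix},
\]
with real $a_j$, $g_j$ and $\sigma(G)\subset\mathbb C_+$. The first and last coordinate vectors of $\R^{m+1}$ are denoted by $B_d$ and $E$, respectively.
\end{assumption}

Note that $GB_d=0$. For $m=0$ the assumption means $G=0$ and $B_d=E=1$.

Let $\Omega(G)$ be the space of real solutions $g$ of $\gamma(d/dt)g=0$, where $\gamma$ is the characteristic polynomial of $G$. For any row vector $Q$ such that $(G,Q)$ is observable,
\begin{equation}\label{Omega}
\Omega(G)=\{t\mapsto Qe^{Gt}w_0\mid w_0\in\R^{m+1}\}.
\end{equation}
Indeed, the right side is contained in the left by the Cayley--Hamilton theorem, and both have dimension $m+1$. The disturbances belong to the space
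\[
\Sp=\{d\in L^\infty[0,\infty)\mid \dot d\in L^\infty[0,\infty)\},\qquad \|d\|_\Sp=|d(0)|+\|\dot d\|_\infty ,
\]
where $\dot d$ is the weak derivative. For $d\in\Sp$, let $\mathbb P_Gd$ be a minimizer of $\|d-g\|_\Sp$ over $g\in\Omega(G)$, and put
\[
e=d-\mathbb P_Gd .
\]
The proof uses only that $\mathbb P_Gd\in\Omega(G)$ and $\|\dot e\|_\infty\le\|e\|_\Sp<\infty$.

The EDO is the system
\begin{equation}\label{edo}
\left\{\begin{aligned}
\dot{\hat x}&=[A+(K_\omega+SE)C]\hat x+BQ\hat v-(K_\omega+SE)y+Bu,\\
\dot{\hat v}&=G\hat v-EC\hat x+Ey,
\end{aligned}\right.
\end{equation}
and $Q\hat v$ is its estimate of $d$. The parameters are obtained in two steps.
\begin{itemize}
\item For $\omega>0$, put
\begin{align*}
K_\omega&=[k_1\omega^n-a_1\quad k_2\omega^{n-1}-a_2\quad\cdots\quad k_n\omega-a_n]^\top, & A_\omega&=A+K_\omega C,\\
P_\omega&=[p_0\omega^{m+1}\quad p_1\omega^m-g_1\quad\cdots\quad p_m\omega-g_m], & G_\omega&=G+EP_\omega .
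\end{align*}
The real numbers $k_j$ and $p_j$ are fixed so that $A_1$ and $G_1$, the matrices at $\omega=1$, are Hurwitz.
\item Determine $S\in\R^{n\times(m+1)}$ and $Q\in\R^{1\times(m+1)}$ from the regulator equations
\begin{equation}\label{reg}
A_\omega S-SG=BQ,\qquad CS=P_\omega .
\end{equation}
\end{itemize}
Since $\det A_1=\pm k_1$ and $\det G_1=\pm p_0$, we have $k_1p_0\ne0$.

\section{High-gain scaling}\label{scaling}

The following standard estimate is all the analysis that we need.

\begin{lemma}\label{gain}
Let $H$ be a Hurwitz matrix, $b$ a vector, $\omega>0$ and $f\in L^\infty[0,\infty)$. For every $T\ge0$, each solution of $\dot z=\omega Hz+bf$ satisfies
\[
\limsup_{t\to\infty}\|z(t)\|\le\frac{\|f\|_{L^\infty[T,\infty)}}{\omega}\int_0^\infty\|e^{H\tau}b\|\,d\tau .
\]
\end{lemma}

\begin{proof}
For $t\ge T$, variation of constants gives
\[
z(t)=e^{\omega H(t-T)}z(T)+\frac1\omega\int_0^{\omega(t-T)}e^{H\tau}b\,f(t-\tau/\omega)\,d\tau ,
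\]
and the first term tends to zero.
\end{proof}

Put $N=n+m+1$, and distribute the weights $\omega^{-1},\dots,\omega^{-N}$ over two diagonal matrices:
\[
D=\diag(\omega^{-1},\omega^{-2},\dots,\omega^{-n}),\qquad
\Lambda=\diag(\omega^{-N},\omega^{-N+1},\dots,\omega^{-n-1}).
\]
The last column of $A_\omega$ is $[k_1\omega^n\ \cdots\ k_n\omega]^\top$, and the last row of $G_\omega$ is $[p_0\omega^{m+1}\ \cdots\ p_m\omega]$. Comparing entries, we find
\begin{equation}\label{scale}
\begin{aligned}
D^{-1}A_\omega D&=\omega A_1,&\qquad D^{-1}B&=\omega B,&\qquad CD&=\omega^{-n}C,\\
\Lambda^{-1}G_\omega\Lambda&=\omega G_1,&\Lambda^{-1}E&=\omega^{n+1}E,&\Lambda^{-1}B_d&=\omega^NB_d .
\end{aligned}
\end{equation}
In particular, $A_\omega$ and $G_\omega$ are Hurwitz for every $\omega>0$.

\begin{lemma}\label{solve}
Under Assumption \ref{ass}, equations \eqref{reg} have exactly one solution for each $\omega>0$. The entries of
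\[
\bar S=D^{-1}S\Lambda\qquad\text{and}\qquad\bar Q=Q\Lambda
\]
are polynomials in $1/\omega$ with coefficients depending only on the $k_j$, $p_j$, $g_j$. Moreover, $QB_d=k_1p_0\omega^N$.
\end{lemma}

\begin{proof}
The matrices
\[
\bar P=\omega^nP_\omega\Lambda=[p_0\quad p_1-g_1\omega^{-m}\quad\cdots\quad p_m-g_m\omega^{-1}],\qquad
\bar G=\omega^{-1}\Lambda^{-1}G\Lambda=G_1-E\bar P
\]
are polynomial in $1/\omega$. By \eqref{scale}, equations \eqref{reg} are equivalent to $A_1\bar S-\bar S\bar G=B\bar Q$ and $C\bar S=\bar P$. In terms of the rows $\bar S_1,\dots,\bar S_n$ of $\bar S$, they read
\[
\bar S_n=\bar P,\qquad \bar S_{j-1}=\bar S_j\bar G-k_j\bar P\quad(2\le j\le n),\qquad \bar Q=k_1\bar P-\bar S_1\bar G .
\]
This recursion determines $\bar S$ and $\bar Q$ as polynomials in $1/\omega$. Since $\bar GB_d=0$, the last equation gives $\bar QB_d=k_1p_0$, that is, $QB_d=k_1p_0\omega^N$.
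\end{proof}

\section{Observer error with general disturbance}\label{main}

We first identify the signal $v$ that $\hat v$ estimates. The argument for this lemma is that of \cite[Lemmas 5.1 and 5.2(i)]{FG}.

\begin{lemma}\label{rep}
Under Assumption \ref{ass}, let $\omega>0$ and let $Q$ be given by \eqref{reg}. For each $d\in\Sp$ there is exactly one function $v$ such that
\begin{equation}\label{v}
\dot v=Gv+\frac{B_d}{QB_d}\dot e,\qquad d=Qv .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $Gh=\lambda h$ and $Qh=0$, with $\lambda\in\sigma(G)\subset\mathbb C_+$. By \eqref{reg}, $(A_\omega-\lambda)Sh=0$, so $Sh=0$ because $A_\omega$ is Hurwitz. Then $P_\omega h=CSh=0$ and $G_\omega h=\lambda h$, so $h=0$ because $G_\omega$ is Hurwitz. By the Hautus test, $(G,Q)$ is observable, which gives uniqueness. By \eqref{Omega}, $(\mathbb P_Gd)(t)=Qe^{Gt}w_0$ for some $w_0$. Since $GB_d=0$, the function $v(t)=e^{Gt}w_0+B_d\,e(t)/(QB_d)$ satisfies \eqref{v}.
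\end{proof}

\begin{theorem}[Feng and Guo]\label{thm}
Under Assumption \ref{ass}, the EDO \eqref{edo} is well-posed for every $\omega>0$: for any $d\in\Sp$, any $u\in L^2_{\rm loc}[0,\infty)$ and any initial states, \eqref{plant} and \eqref{edo} have a unique solution on $[0,\infty)$. For each $\omega_*>0$ there are constants $M_1,M_2>0$, depending only on $\omega_*$ and the $k_j$, $p_j$, $g_j$, such that for all $\omega\ge\omega_*$,
\begin{align}
\limsup_{t\to\infty}\big\|\big(x(t)-\hat x(t),\,v(t)-\hat v(t)\big)\big\|&\le\frac{M_1\|e\|_\Sp}{\omega},\label{est1}\\
\limsup_{t\to\infty}|d(t)-Q\hat v(t)|&\le\frac{M_2\|e\|_\Sp}{\omega},\label{est2}
\end{align}
where $e=d-\mathbb P_Gd$ and $v$ is given by \eqref{v}.
\end{theorem}

\begin{proof}
The parameters exist by Lemma \ref{solve}. Equations \eqref{plant} and \eqref{edo} form a linear system with locally integrable inputs, so they are well-posed. By \eqref{v}, the errors $\tilde x=x-\hat x$ and $\tilde v=v-\hat v$ satisfy
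\[
\dot{\tilde x}=(A_\omega+SEC)\tilde x+BQ\tilde v,\qquad
\dot{\tilde v}=G\tilde v-EC\tilde x+\frac{B_d}{QB_d}\dot e .
\]
Equations \eqref{reg} say that $BQ+SG=A_\omega S$ and give $G+ECS=G_\omega$. The first identity, applied to $B_d$, yields $SB_d/(QB_d)=A_\omega^{-1}B$. Hence
\[
\frac{d}{dt}(\tilde x+S\tilde v)=A_\omega(\tilde x+S\tilde v)+A_\omega^{-1}B\dot e,\qquad
\dot{\tilde v}=G_\omega\tilde v-EC(\tilde x+S\tilde v)+\frac{B_d}{QB_d}\dot e .
\]
Now set
\[
\xi=D^{-1}(\tilde x+S\tilde v),\qquad \eta=\Lambda^{-1}\tilde v,\qquad z=\begin{bmatrix}\xi\\ \eta\end{bmatrix}.
\]
By \eqref{scale} and $QB_d=k_1p_0\omega^N$,
\begin{equation}\label{fixed}
\dot z=\omega\A z+\B\dot e,\qquad
\A=\begin{bmatrix}A_1&0\\-EC&G_1\end{bmatrix},\qquad
\B=\begin{bmatrix}A_1^{-1}B\\ B_d/(k_1p_0)\end{bmatrix}.
\end{equation}
The matrix $\A$ is Hurwitz, and $\A$ and $\B$ depend only on the $k_j$ and $p_j$. By Lemma \ref{gain}, for every $\omega>0$,
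\begin{equation}\label{zbound}
\limsup_{t\to\infty}\|z(t)\|\le\frac{\kappa\|\dot e\|_\infty}{\omega}\le\frac{\kappa\|e\|_\Sp}{\omega},\qquad
\kappa=\int_0^\infty\|e^{\A\tau}\B\|\,d\tau .
\end{equation}
The errors are recovered from $z$ by
\begin{equation}\label{back}
\tilde x=D(\xi-\bar S\eta),\qquad \tilde v=\Lambda\eta,\qquad d-Q\hat v=\bar Q\eta .
\end{equation}
The matrices $D$, $\Lambda$, $\bar S$ and $\bar Q$ are polynomial in $1/\omega$, and so are bounded for $\omega\ge\omega_*$. Therefore \eqref{est1} and \eqref{est2} hold with
\[
M_1=\kappa\sup_{\omega\ge\omega_*}\big[\|D\|(1+\|\bar S\|)+\|\Lambda\|\big],\qquad
M_2=\kappa\sup_{\omega\ge\omega_*}\|\bar Q\| . \qedhere
\]
\end{proof}

\begin{remark}
The proof gives more than \eqref{est1}. For $\omega\ge1$ we have $\|D\|=\omega^{-1}$ and $\|\Lambda\|=\omega^{-n-1}$, so the left side of \eqref{est1} is $O(\|e\|_\Sp/\omega^2)$ as $\omega\to\infty$. If $e=0$, then \eqref{fixed} shows that all the errors decay exponentially, for every $\omega>0$.
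\end{remark}

\begin{remark}
The Jordan structure of $G$ plays no role. In particular, the proof covers the polynomial models $g_1=\cdots=g_m=0$ with $m\ge1$. These are allowed in \cite[Theorem 5.1]{FG}, but they are not diagonalizable, so the bounds of \cite[Lemma 5.2(iv)]{FG} used in its proof do not apply to them.
\end{remark}

\section{Extended dynamics observer with small gain}\label{small}

We now show that neither the upper limits nor the condition $\omega\ge\omega_*$ can be removed from Theorem \ref{thm}. Take
\[
n=m=1,\qquad a_1=0,\qquad g_1=1,\qquad k_1=p_0=-1,\qquad p_1=-2 .
\]
Then $\sigma(G)=\{0,1\}$, $S=P_\omega=[-\omega^2\quad {-2\omega-1}]$ and $Q=[\omega^3\quad 3\omega^2+3\omega+1]$. The space $\Omega(G)$ is spanned by $1$ and $\exp(t)$. So if $d\in\Sp$ and $d(0)=0$, then $\mathbb P_Gd=0$ and $v=[\omega^{-3}d\quad 0]^\top$. The variable $\zeta=\tilde x-S\hat v$ satisfies
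\[
\dot\zeta=-\omega\zeta+d,\qquad \dot{\hat v}=G_\omega\hat v+E\zeta .
\]
Thus the transfer function from $d$ to $\hat v$ is $(s+\omega)^{-3}[1\quad s]^\top$. The transfer functions from $d$ to the last entry of $\tilde v$ and to $d-Q\hat v$ are therefore
\[
H_1(s)=\frac{-s}{(s+\omega)^3},\qquad H_2(s)=\frac{s(s-1)(s+3\omega+1)}{(s+\omega)^3}.
\]

For $d(t)=\sin t$, the error $d-Q\hat v$ approaches a sinusoid of amplitude $|H_2(i)|\ne0$. Hence $|d(t)-Q\hat v(t)|$ has no limit.

Next, fix the disturbance
\[
d(t)=\sum_{k=0}^\infty2^{-k}\sin(4^{-k}t),
\]
which belongs to $\Sp$, and let $\omega=4^{-l}$ with $l$ a positive integer. Up to decaying terms, the two errors are the uniformly convergent series
\[
\sum_{k=0}^\infty2^{-k}\,{\rm Im}\big[H_j(i4^{-k})\exp(i4^{-k}t)\big],\qquad j=1,2 .
\]
Multiply by $\exp(-i\omega t)$, average over $[0,T]$ and let $T\to\infty$. Only the term $k=l$ survives. So the upper limit of the modulus of each error is at least
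\[
2^{-l-1}|H_j(i\omega)|\ge\frac{\sqrt\omega}{2}\cdot\frac{1}{2\sqrt2\,\omega^2}\ge\frac{\omega^{-3/2}}6 .
\]
This is not $O(1/\omega)$ as $l\to\infty$. Hence neither \eqref{est1} nor \eqref{est2} holds with one constant for all $\omega>0$, even if the constant may depend on $d$.

\section{Output feedback}\label{feedback}

The same scaling gives the closed-loop estimate of \cite[Theorem 8.1]{FG}. Let $U$ be the matrix with rows $C,CA,\dots,CA^{n-1}$. For a controller gain $\omega_c>0$, consider the feedback
\begin{equation}\label{law}
u=-Q\hat v+F\hat x,\qquad F=K_{\omega_c}^\top U .
\end{equation}

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, for each $\omega_*>0$ there is a constant $M_0$ such that, for all $\omega,\omega_c\ge\omega_*$ and all $d\in\Sp$, every solution of the closed loop \eqref{plant}, \eqref{edo}, \eqref{law} satisfies
\[
\limsup_{t\to\infty}\|x(t)\|\le M_0\Big[1+\Big(\frac{\omega_c}{\omega}\Big)^n\Big]\frac{\|e\|_\Sp}{\omega_c\,\omega}.
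\]
\end{corollary}

\begin{proof}
The closed loop is linear, so it has a global solution with continuous $u$, and \eqref{zbound} and \eqref{back} apply. The state satisfies $\dot x=(A+BF)x+Br$, where
\[
r=d-Q\hat v-F\tilde x=\bar Q\eta-FD(\xi-\bar S\eta).
\]
Below, $c$ denotes constants independent of $\omega,\omega_c\ge\omega_*$ and of $d$. The first $n-j$ entries of $CA^{j-1}$ vanish and the next one equals $1$. Hence $U$ is invertible, $UB=C^\top$ and $\|CA^{j-1}D\|\le c\,\omega^{-(n-j+1)}$. Since $F=\sum_{j=1}^n(k_j\omega_c^{n-j+1}-a_j)CA^{j-1}$, we get $\|FD\|\le c[1+(\omega_c/\omega)^n]$. By \eqref{zbound},
\[
\limsup_{t\to\infty}|r(t)|\le c\big[1+(\omega_c/\omega)^n\big]\|e\|_\Sp/\omega .
\]
The Cayley--Hamilton theorem gives $UA=A^\top U$, so $U(A+BF)U^{-1}=A_{\omega_c}^\top$. By the transpose of the first identity in \eqref{scale}, the vector $w=\diag(\omega_c^{n-1},\dots,\omega_c,1)\,Ux$ satisfies
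\[
\dot w=\omega_cA_1^\top w+C^\top r .
\]
Apply Lemma \ref{gain}, let $T\to\infty$, and use $\|x\|\le c\|w\|$.
\end{proof}

\begin{remark}
For fixed $\omega_c$, the factor in brackets is bounded over $\omega\ge\omega_*$. This gives a constant independent of the observer gain, as in \cite[Theorem 8.1]{FG}. For $\omega_*\le\omega_c\le\omega$ the constant is independent of both gains. The proof is unchanged if $F$ uses its own coefficients $k_j$, provided that the corresponding $A_1$ is Hurwitz.
\end{remark}

\section{Conclusions}\label{concl}

The error of the EDO is governed by the system \eqref{fixed}, whose matrices depend only on the normalized observer coefficients $k_j$ and $p_j$. The gain sets its speed. The disturbance model enters only through the input $\dot e$ and through the matrices $\bar S$ and $\bar Q$, which are polynomial in $1/\omega$. For gains bounded away from zero, the state, disturbance and closed-loop estimates all follow from this structure by variation of constants.

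\end{document}
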